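\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{Only Scalarization Survives Distillation in\\ Constrained Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-objective reinforcement learning agent is often expected to serve all preferences with one model.
One way to train it is to compute a conflict-averse update for each preference and distill the updated policies into a shared policy.
We determine exactly which update rules can be distilled without robust cycling.
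A rule that combines objective and constraint gradients with continuous weights has this property on all problems if and only if it is gradient ascent on a fixed function of the returns for each preference.
Every other rule fails on a bandit with a log-linear policy.
Conflict-averse rules, including CoMOGA and MGDA, fail for some linear policy class on almost every strongly concave quadratic problem.
This remains true when the class contains a policy that is optimal for all preferences, which linear scalarization finds at a linear rate.
These results follow from a general theorem on linear function approximation: a bounded, inward-pointing update field is a gradient, or is monotone, or can imitate any vector field after distillation.
An explicit example with two preferences and two parameters fails from every initial point except the solution itself.
\end{abstract}

\section{Introduction}

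A controller that trades speed against energy under safety limits is more useful if the trade-off can be chosen after training.
Constrained multi-objective reinforcement learning (CMORL) therefore seeks a \emph{universal policy}, which takes a preference as input and produces behavior on the constrained Pareto front \citep{huang22,kim24}.
There is a continuum of preferences and there are finitely many parameters, so the preferences have to share them.

The usual training signal is linear scalarization (LS).
\citet{kim24} propose to replace it with CoMOGA, an update that conflicts with no objective gradient and handles constraints without learned multipliers.
Their algorithm first computes an improved policy for each sampled preference and then fits the universal policy to these targets in KL divergence.
Their convergence analysis concerns the first stage, for one preference at a time.
It leaves open whether the complete algorithm converges, and more generally which aggregation rules can be used inside it.

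We show that the two stages are incompatible, and that modifying the aggregation rule does not help.
If the weights depend in any way on the lengths of the gradients or the angles between them, distillation can cycle forever.
The cycling occurs from an open set of initial points, for all sufficiently small non-summable step sizes, and under small errors.
The rules that survive are those that ascend a fixed function of the objective and constraint values.

For conflict-averse rules, the failure needs neither local optima nor a specially chosen environment.
It occurs, for some linear policy class, on every smooth strongly concave problem that satisfies a generic condition.
The class can represent every policy for each single preference, and it contains a universal policy that is optimal for all preferences simultaneously.
LS converges to that policy from every initial point.

The main tool applies to arbitrary update rules.
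It is well known that gradient fields and monotone fields keep their structure under linear function approximation.
We prove a converse.
If a bounded, inward-pointing field has neither structure, then copies of it that share parameters can approximate every continuous vector field, up to a rescaling of time.

\section{Related Work}

\textbf{Gradient Aggregation.}
Well-known aggregators include MGDA \citep{desideri12}, PCGrad \citep{yu20}, CAGrad \citep{liu21}, Nash-MTL \citep{navon22}, and UPGrad \citep{quinton24}.
We follow \citet{quinton24} in describing their weights as functions of a Gram matrix.
\citet{hu26} prove that non-conflicting directions in the convex hull of the gradients reach Pareto stationarity, and tabular CMORL guarantees are stated in \citep{kim24,gu24}.
These results do not involve sharing across preferences.
The closest negative result is due to \citet{boudou26}, who show that only positively affine aggregation always preserves monotonicity.
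The non-monotonicity step in Theorem~\ref{thm:rigid}(b) is a statement of that kind.
Loss of monotonicity alone does not prevent convergence, as MGDA for a single preference shows.

\textbf{Preference-Conditioned Models.}
Universal policies have been trained with linear \citep{yang19,lu23} and smooth Tchebycheff \citep{kubo26} scalarization.
Pareto hypernetworks \citep{navon21} use either scalarization or a direction computed from the gradients for each preference.
Our results show that these two kinds of training signal behave differently under parameter sharing.

\textbf{Function Approximation.}
\citet{baird95} showed that temporal-difference learning can diverge with linear features even when the solution is representable.
Its stability under on-policy sampling rests on monotonicity \citep{tsitsiklis97,bertsekas11}.
\citet{ghosh20} study whether improvement and projection operators are compatible in policy optimization, and \citet{charles22} study averages of non-conservative fields in federated learning.
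We give a necessary and sufficient condition for nonlinear updates shared across preferences.
Our density proof adapts to cones of vector fields the duality argument of \citet{cybenko89} and the differentiation in the weights used by \citet{leshno93}.

\section{Background}

\textbf{Constrained Multi-Objective MDP.}
A policy $\pi_x$ with parameter $x\in\R^n$ has discounted returns $J_{R_1},\dots,J_{R_N}$, which are to be maximized, and discounted costs $J_{C_1},\dots,J_{C_M}$, which should satisfy $J_{C_k}\le d_k$.
We write $J(x)\in\R^m$ for the vector of all $m=N+M$ values, $g_i=\nabla J_{R_i}$, and $b_k=\nabla J_{C_k}$.
Let $F(x)\succ0$ be the Fisher information matrix under the discounted state distribution of $\pi_x$.
We use two models.
In the \emph{softmax model}, states and actions are finite, the initial distribution has full support, and $x$ lists the logits, with one logit per state fixed at zero.
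In the \emph{Gaussian model}, there is one state and the action has law $\mathcal N(x,I)$.
In that model $F=I$, and quadratic rewards give quadratic returns.

\textbf{Preference and Aggregator.}
Preferences are drawn from an atomless distribution $\mathcal P$ with support $\Omega\subseteq\{\omega\in\R^N_{\ge0}:\|\omega\|_\infty=1\}$.
An \emph{update field} $\xi_\omega(x)$ prescribes the step $x\mapsto x+\alpha F(x)^{-1}\xi_\omega(x)$ for preference $\omega$.
Let $G(x)$ be the Gram matrix of $g_1,\dots,g_N,b_1,\dots,b_M$ in the inner product $F(x)^{-1}$.

\begin{definition}[Aggregator]
An aggregator is a Borel map $w_\omega(G,y)\in\R^m$ with $w^TGw\le L(1+\operatorname{tr}G)$ for a constant $L$, which is jointly continuous wherever $G\succ0$ and $y_{N+k}\ne d_k$ for all $k$.
Its update field is
\[
\xi_\omega(x)=\sum\nolimits_i\nu_ig_i(x)-\sum\nolimits_k\lambda_kb_k(x),\qquad(\nu,-\lambda)=w_\omega(G(x),J(x)).
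\]
\end{definition}

Clipping and normalization are included in the weights.
The definition covers MGDA, CAGrad, Nash-MTL, UPGrad, and PCGrad with a fixed or averaged projection order.
It also covers CoMOGA, which at a feasible policy solves
\[
\min\nolimits_\Delta\ \Delta^TF\Delta\quad\text{s.t.}\quad g_i^T\Delta\ge\epsilon\,\omega_i\|g_i\|_{F^{-1}}\ \ \forall i,\qquad J_{C_k}+b_k^T\Delta\le d_k\ \ \forall k,
\]
and clips the solution to Fisher length $\epsilon$.
At an infeasible policy it drops the first group of constraints.
We hold $\epsilon$ fixed and multiply the step by $\alpha$.
When $M=0$, this is the same as varying $\epsilon$.

\textbf{Universal Policy.}
A \emph{linear class} assigns to preference $\omega$ the policy parameter
\[
x_\theta(\omega)=z(\omega)+\Phi(\omega)\theta,\qquad\theta\in\R^p,
\]
where $z$ and $\Phi$ are bounded and measurable and $\E[\Phi^T\Phi]\succ0$.
In the softmax model these are the log-linear policies.
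The class \emph{contains} a map $x^*:\Omega\to\R^n$ if $x_\theta=x^*$ for some $\theta$.
It is \emph{complete} if $\Phi(\omega)$ has rank $n$ for every $\omega$, so that a single preference can be given any policy.
For a complete class, $\Phi(\Phi^TF\Phi)^\dagger\Phi^T=F^{-1}$.
Hence a step computed in $\theta$ for one preference, as in \citep{kim24}, gives the same policy as the step computed in $x$.

\section{Main Results}

We proceed in four steps: \textbf{1)} describing the dynamics of distillation, \textbf{2)} characterizing the update fields for which it can cycle, \textbf{3)} identifying the aggregators that avoid cycling, and \textbf{4)} showing that conflict aversion causes it on generic problems.
The first two steps need only the following assumption.

\begin{assumption}\label{ass}
\textup{(i)} The map $\xi$ is Borel, satisfies $\|\xi_\omega(x)\|\le L(1+\|x\|)$, and is jointly continuous outside $\Omega\times Z$, where $Z\subset\R^n$ is closed and has measure zero.
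\textup{(ii)} In the softmax model, $\|\xi_\omega(x)\|_{F(x)^{-1}}$ is bounded.
In the Gaussian model, $\xi$ points inward: for each $R$ there is $R'$ such that $(x-z)^T\xi_\omega(x)<0$ whenever $\|z\|\le R$ and $\|x\|\ge R'$.
\end{assumption}

For an aggregator, $Z$ is the set where the gradients are linearly dependent or a cost equals its threshold.
In the softmax model, $J$ is analytic and $G$ is bounded, so the assumption holds as soon as the gradients are independent at one point.
In the Gaussian model, a nonzero nonnegative combination of gradients of strongly concave objectives points inward.

\subsection{Update Rule for Universal Policy}

Given $\theta$, let $\bar\pi_\omega$ be the result of one step of size $\alpha$ from $x_\theta(\omega)$.
Distillation sets
\begin{equation}\label{eq:distill}
\theta^+=\operatorname*{argmin}_{\theta'}\ \E_{\omega,s}\big[D_{\mathrm{KL}}\big(\bar\pi_\omega(\cdot|s)\,\|\,\pi_{x_{\theta'}(\omega)}(\cdot|s)\big)\big],
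\end{equation}
where $s$ follows the state distribution of the current policy for $\omega$.
Define the \emph{drift} $v=\bar F^{-1}\Xi$ by
\begin{equation}\label{eq:drift}
\Xi(\theta)=\E\big[\Phi^T\xi_\omega(x_\theta(\omega))\big],\qquad\bar F(\theta)=\E\big[\Phi^TF(x_\theta(\omega))\Phi\big].
\end{equation}
The loss in \eqref{eq:distill} is convex and has a Lipschitz Hessian.
At $\theta'=\theta$ its gradient is $-\alpha\Xi(\theta)+O(\alpha^2)$ and its Hessian is $\bar F(\theta)$.
Thus $\theta^+=\theta+\alpha v(\theta)+O(\alpha^2)$ uniformly on compact sets.
The remainder is zero in the Gaussian model.

\begin{definition}[Robust Cycling]
An $\eta$-run is a sequence $\theta_{t+1}=\theta_t+\alpha_t(v(\theta_t)+\zeta_t)$ with $0<\alpha_t\le\eta$, $\sum_t\alpha_t=\infty$, and $\|\zeta_t\|\le\eta$.
A linear class \emph{cycles} if there are $\eta>0$ and a compact set $\T$ with nonempty interior such that every $\eta$-run starting in $\T$ stays in $\T$ and does not converge.
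\end{definition}

If a class cycles, then \eqref{eq:distill} fails to converge from $\T$ for all sufficiently small constant or Robbins--Monro step sizes.

\subsection{Convergence Analysis}

We call $\xi$ \emph{conservative} if every $\xi_\omega$ equals the gradient of a locally Lipschitz function almost everywhere.
We call it \emph{monotone} if $(x-x')^T(\xi_\omega(x)-\xi_\omega(x'))\le0$ for all $\omega$ and all $x,x'\notin Z$.
It \emph{points toward} a map $x^*$ if $(x-x^*(\omega))^T\xi_\omega(x)\le0$ for all $\omega$ and all $x\notin Z$.

\begin{theorem}[Universality]\label{thm:universal}
Let Assumption~\ref{ass} hold.
Suppose that $\xi$ is not conservative and, in the Gaussian model, also not monotone.
Let $p\ge n+N$, and let $V:\R^p\to\R^p$ be the sum of a linear field and the gradient of a $C^1$ function.
If $\xi$ is bounded, $V$ may be any continuous vector field.
Then, for every compact $Q\subset\R^p$ and $\delta>0$, there are $c>0$ and a complete linear class, with $z$ and $\Phi$ polynomial in $\omega$, such that
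\[
\sup\nolimits_{\theta\in Q}\|v(\theta)/c-V(\theta)\|\le\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:universal}.
The environment, the update rule, and the preference distribution are all fixed in advance, and only the features are chosen.
The field $\xi$ is always bounded in the softmax model, and it is bounded in the Gaussian model whenever steps are clipped.
Taking $V$ to have a limit cycle leads to an exact criterion.

\begin{theorem}[Exact Criterion]\label{thm:criterion}
Let Assumption~\ref{ass} hold with $Z=\emptyset$.
\begin{itemize}
\item[(a)] In the softmax model, some linear class cycles if and only if $\xi$ is not conservative.
\item[(b)] In the Gaussian model, some linear class cycles if and only if $\xi$ is neither conservative nor monotone.
\item[(c)] In the Gaussian model, let $x^*:\Omega\to\R^n$ be continuous. Some linear class containing $x^*$ cycles if and only if $\xi$ is neither conservative nor monotone and does not point toward $x^*$.
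\end{itemize}
The three ``if'' statements also hold when $Z\ne\emptyset$, and the class can be taken complete, with $\Phi$ polynomial.
\end{theorem}

The proof is in Appendix~\ref{app:criterion}.
The ``only if'' directions use standard arguments, and the ``if'' directions are the new part.

\subsection{Gradient Aggregation}

An aggregator is a \emph{scalarization} if for every $\omega$ there is a locally Lipschitz $U_\omega:\R^m\to\R$ with
\[
w_\omega(G,y)=\nabla U_\omega(y)\quad\text{whenever }G\succ0\text{ and }y_{N+k}\ne d_k\text{ for all }k .
\]
For weights $\nabla U_\omega(J)$ that are jointly continuous, $\Xi$ is the gradient of $\E[U_\omega(J(x_\theta(\omega)))]$, so no class cycles on any problem.
The next theorem is the converse.

\begin{theorem}[Only Scalarization Survives]\label{thm:rigid}
\leavevmode
\begin{itemize}
\item[(a)] If an aggregator is not a scalarization, there is a one-state softmax problem on which Theorem~\ref{thm:universal} applies to it. In particular, a complete linear class cycles.
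\item[(b)] Let $M=0$. Suppose that the weights do not depend on $y$, are nonnegative, and are all zero only if zero is a convex combination of the gradients.
Unless each $w_\omega$ is constant on $\{G\succ0\}$, a complete linear class cycles on some Gaussian problem with strongly concave quadratic objectives.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}.

\subsection{Conflict Aversion}

Theorem~\ref{thm:rigid} chooses the problem after the aggregator.
For conflict-averse rules this is unnecessary.
Consider the Gaussian model with $M=0$ and strongly concave $C^2$ objectives with Lipschitz gradients.
Let
\[
x^*(\omega)=\operatorname*{argmax}_x\sum\nolimits_i\omega_iJ_{R_i}(x).
\]
This map is continuous, and it traces out the whole Pareto set as $\omega$ ranges over all preferences.

\begin{definition}[Oblique Problem]
The problem is oblique if, for some $\omega\in\Omega$ with positive entries, the space $E=\operatorname{span}\{g_i(x^*(\omega))\}$ has dimension $N-1$ and is not invariant under $A=-\sum_i\omega_i\nabla^2J_{R_i}(x^*(\omega))$.
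\end{definition}

The tangent space of the Pareto set at this point is $A^{-1}E$.
Obliqueness therefore says that some objective gradient is not tangent to the Pareto set.
If $n\ge N\ge2$ and $\Omega$ contains a positive preference, almost every strongly concave quadratic problem is oblique.
Indeed, failure at that preference is an algebraic condition on the coefficients, and it does not hold identically because $E$ and $A$ can be chosen independently.

\begin{theorem}[Conflict Aversion Fails Generically]\label{thm:conflict}
Consider an oblique problem.
Let $\xi$ satisfy Assumption~\ref{ass}(i), with $Z$ the set where the gradients are linearly dependent.
Suppose that $\xi_\omega(x)$ is a nonnegative combination of the gradients, is nonzero outside the Pareto set, and satisfies $g_i(x)^T\xi_\omega(x)\ge0$ for all $i$.
Then some complete linear class containing $x^*$ cycles.
On the same class, distillation of LS with a small constant step converges to $x^*$ at a linear rate from every initial point.
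\end{theorem}

The proof is in Appendix~\ref{app:conflict}.
It also shows that $Z\ne\R^n$, so $Z$ automatically has measure zero for quadratics.
The theorem applies to CoMOGA, MGDA, Nash-MTL, and UPGrad.
It applies equally to a conflict-averse rule designed with full knowledge of the problem.

\section{Practical Implications}\label{sec:practice}

\textbf{Size of the effect.}
Appendix~\ref{app:toy} gives an example with two objectives, two preferences, and two parameters.
The optimal universal policy is a repelling fixed point, and training fails to converge from every other initial point.
For both preferences, the range of the oscillation is comparable to the extent of the whole Pareto set.

\textbf{Constraints.}
CoMOGA reads the cost values but not the returns.
For a scalarization with this property, shifting the returns changes $U_\omega$ only by a constant.
Hence $U_\omega=\nu_\omega^TJ_R-P_\omega(J_C)$ for some vector $\nu_\omega$ and function $P_\omega$.
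Among such aggregators, only LS with a fixed penalty survives distillation.

\textbf{Safety.}
Fix any two policy parameters $x'$ and $x''$.
In Theorem~\ref{thm:criterion}(a) and (b), the class can be chosen so that, on a set of preferences of positive probability, the policy passes close to each of them infinitely often (Appendix~\ref{app:criterion}).
One of them can be safe and nearly optimal while the other violates a constraint.

\section{Conclusions and Limitations}

We have characterized the update rules that can be distilled into a universal policy without robust cycling.
A convergence theorem for each single preference is not enough, even if the policy class is complete and contains an optimal universal policy.
A general guarantee requires either a scalarization or a departure from the two-stage scheme, such as resolving conflicts jointly across preferences.

The general theorems choose the features adversarially, as classical counterexamples in function approximation do.
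They do not bound the degree of the features, and the oscillation they produce may be confined to preferences of small probability.
They also do not say how often trained neural features cycle, so they are consistent with the good empirical results in \citep{kim24}.
Finally, rules with internal memory, including learned multipliers, are outside our model.

\begin{thebibliography}{99}\small
\bibitem[Baird(1995)]{baird95} L. Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Bertsekas(2011)]{bertsekas11} D. P. Bertsekas. Temporal difference methods for general projected equations. \emph{IEEE Trans. Automatic Control}, 2011.
\bibitem[Boudou et~al.(2026)]{boudou26} T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
\bibitem[Charles and Rush(2022)]{charles22} Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. \emph{ALT}, 2022.
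\bibitem[Cybenko(1989)]{cybenko89} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 1989.
\bibitem[D\'esid\'eri(2012)]{desideri12} J.-A. D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{C. R. Math\'ematique}, 2012.
\bibitem[Ghosh et~al.(2020)]{ghosh20} D. Ghosh, M. C. Machado, and N. Le Roux. An operator view of policy gradient methods. \emph{NeurIPS}, 2020.
\bibitem[Gu et~al.(2024)]{gu24} S. Gu, B. Sel, Y. Ding, L. Wang, Q. Lin, A. Knoll, and M. Jin. Safe and balanced: A framework for constrained multi-objective reinforcement learning. arXiv:2405.16390, 2024.
\bibitem[Hartman and Stampacchia(1966)]{hartman66} P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Mathematica}, 1966.
\bibitem[Hu et~al.(2026)]{hu26} Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
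\bibitem[Huang et~al.(2022)]{huang22} S. Huang et al. A constrained multi-objective reinforcement learning framework. \emph{Proc. CoRL}, 2022.
\bibitem[Kim et~al.(2024)]{kim24} D. Kim, M. Hong, J. Park, and S. Oh. Conflict-averse gradient aggregation for constrained multi-objective reinforcement learning. arXiv:2403.00282, 2024.
\bibitem[Kubo et~al.(2026)]{kubo26} A. Kubo, K. Nakanishi, and S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.
\bibitem[Leshno et~al.(1993)]{leshno93} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 1993.
\bibitem[Liu et~al.(2021)]{liu21} B. Liu, X. Liu, X. Jin, P. Stone, and Q. Liu. Conflict-averse gradient descent for multi-task learning. \emph{NeurIPS}, 2021.
\bibitem[Lu et~al.(2023)]{lu23} H. Lu, D. Herman, and Y. Yu. Multi-objective reinforcement learning: Convexity, stationarity and Pareto optimality. \emph{ICLR}, 2023.
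\bibitem[Navon et~al.(2021)]{navon21} A. Navon, A. Shamsian, G. Chechik, and E. Fetaya. Learning the Pareto front with hypernetworks. \emph{ICLR}, 2021.
\bibitem[Navon et~al.(2022)]{navon22} A. Navon et al. Multi-task learning as a bargaining game. \emph{ICML}, 2022.
\bibitem[Quinton and Rey(2024)]{quinton24} P. Quinton and V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
\bibitem[Tsitsiklis and Van Roy(1997)]{tsitsiklis97} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automatic Control}, 1997.
\bibitem[Yang et~al.(2019)]{yang19} R. Yang, X. Sun, and K. Narasimhan. A generalized algorithm for multi-objective reinforcement learning and policy adaptation. \emph{NeurIPS}, 2019.
\bibitem[Yu et~al.(2020)]{yu20} T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. \emph{NeurIPS}, 2020.
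\bibitem[Zou and Nossek(1991)]{zou91} F. Zou and J. A. Nossek. Stability of cellular neural networks with opposite-sign templates. \emph{IEEE Trans. Circuits and Systems}, 1991.
\end{thebibliography}

\appendix

\section{Toy Example}\label{app:toy}

In the Gaussian model with $n=2$, let
\[
J_{R_1}(x)=-\tfrac12x^TAx+x_1,\qquad J_{R_2}(x)=-\tfrac12x^TAx-x_1,\qquad A=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
\]
The Pareto set is $\{x:Ax=te_1,\ |t|\le1\}$.
MGDA selects the shortest convex combination of the gradients, which is conflict-averse.
Here it equals
\[
\xi(x)=-Ax+\operatorname{clip}_{[-1,1]}((Ax)_1)\,e_1 .
\]
Take two equally likely preferences $\omega^+=(1,\frac23)$ and $\omega^-=(\frac23,1)$.
Their LS optima are $x^*(\omega^\pm)=\pm\frac15A^{-1}e_1$.
Let $x_\theta(\omega^\pm)=x^*(\omega^\pm)+\Phi_\pm\theta$ with
\[
\Phi_+=\frac1{10}\begin{pmatrix}4&-2\\-5&5\end{pmatrix},\qquad
\Phi_-=\frac1{10}\begin{pmatrix}2&4\\-5&-5\end{pmatrix}.
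\]
Both matrices are invertible, and $\theta=0$ is optimal for both preferences.
We have $\sum_\pm\Phi_\pm^T\Phi_\pm=\frac7{10}I$ and $\sum_\pm\Phi_\pm^TA\Phi_\pm=\frac3{10}I$.
Thus LS, with weights normalized to sum to one, has drift $-\frac37\theta$.
Since $(A\Phi_+\theta)_1=\theta_1$ and $(A\Phi_-\theta)_1=\theta_2$, MGDA has drift
\[
v(\theta)=\frac17\left[-3\theta+\begin{pmatrix}4&2\\-2&4\end{pmatrix}s\right],\qquad
s_1=\operatorname{clip}_{[-\frac65,\frac45]}(\theta_1),\quad s_2=\operatorname{clip}_{[-\frac45,\frac65]}(\theta_2).
\]
This has the form of the two-cell oscillator studied in \citep{zou91}.

\textbf{The origin is the only zero.}
The equation $v=0$ reads $3(\theta-s)=(s_1+2s_2,\ s_2-2s_1)$.
The difference $\theta_j-s_j$ is nonzero only if $|s_j|\ge\frac45$, and it then has the sign of $s_j$.
Suppose $s_1s_2\ge0$ and $s_2\ne0$.
The first equation gives $|s_1|\ge\frac45$.
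The second gives $s_2(s_2-2s_1)\ge0$, so $|s_2|\ge\frac85$, which is impossible.
If $s_1s_2\le0$ and $s_1\ne0$, the same argument applies with the indices exchanged.
Hence $s=0$ and $\theta=0$.

\textbf{No other initial point leads to convergence.}
Use step sizes in $(0,1]$ with infinite sum.
A limit of the iterates must be a zero of $v$, so it must be the origin.
On the disc $\|\theta\|\le\frac45$ we have $\theta^Tv=\frac17\|\theta\|^2$, so each step from a nonzero point of this disc increases the norm.
A convergent run would therefore have to hit the origin exactly.
This is impossible, because for $\theta\ne0$,
\[
s^T(\theta+\alpha v)=(1-\tfrac{3\alpha}7)s^T\theta+\tfrac{4\alpha}7\|s\|^2>0 .
\]

In continuous time, trajectories are bounded because $s$ is bounded.
By the Poincar\'e--Bendixson theorem, each nonzero trajectory approaches a periodic orbit, which must surround the disc.
The coordinate $(Ax)_1$ ranges over $[-1,1]$ on the entire Pareto set.
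Along the orbit it deviates from its optimal value by at least $\frac45$ in both directions, for both preferences.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

A \emph{design} is a finite, compactly supported, nonnegative measure $\mu$ on triples $(\omega,z,\Phi)\in\Omega\times\R^n\times\R^{n\times p}$.
In analogy with \eqref{eq:drift}, put
\[
\Xi_\mu(\theta)=\int\Phi^T\xi_\omega(z+\Phi\theta)\,d\mu,\qquad F_\mu(\theta)=\int\Phi^TF(z+\Phi\theta)\Phi\,d\mu .
\]
A design is \emph{regular on $Q$} if $\mu\{z+\Phi\theta\in Z\}=0$ for every $\theta\in Q$.
The first lemma allows us to work with designs instead of classes.

\begin{lemma}\label{lem:realize}
Let $p\ge n+N$, and let $\mu$ be regular on a compact set $Q$, with $F_\mu\succ0$ on $Q$.
Then $F_\mu^{-1}\Xi_\mu$ is continuous on $Q$, and it is a uniform limit on $Q$ of drifts of complete linear classes with polynomial $z$ and $\Phi$.
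If $\mu$ is supported on $\{z=x^*(\omega)\}$ for a continuous $x^*$, one may take $z=x^*$ instead.
\end{lemma}

\begin{proof}
Suppose $\mu_l\to\mu$ weakly, with supports in a common compact set, and $\theta_l\to\theta$ in $Q$.
The integrand of $\Xi_\mu$, as a function of $(\omega,z,\Phi,\theta)$, is bounded there and continuous almost everywhere for $\mu\otimes\delta_\theta$.
Hence $\Xi_{\mu_l}(\theta_l)\to\Xi_\mu(\theta)$.
This proves that $\Xi_\mu$ is continuous and that $\Xi_{\mu_l}\to\Xi_\mu$ uniformly on $Q$.
The same holds for $F_{\mu_l}$.

At stage $l$, approximate $\mu$ by finitely many atoms $(\omega_j,z_j,\Phi_j)$ in its support, with masses $m_j$.
Since $\mathcal P$ is atomless with support $\Omega$, for small $c_l>0$ there are disjoint sets $\Omega_j$ within distance $1/l$ of $\omega_j$ with $\mathcal P(\Omega_j)=c_lm_j$.
Define $(z,\Phi)=(z_j,\Phi_j)$ on $\Omega_j$, and $(z,\Phi)=0$ elsewhere.
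By the Lusin and Stone--Weierstrass theorems, these step functions can be replaced by polynomials that are bounded on $\Omega$ uniformly in $l$, with $L^1(\mathcal P)$ error $o(c_l)$.
For the last assertion, use $z=x^*$.

The matrices of rank less than $n$ form an algebraic set of codimension $p-n+1>N$.
Adding almost any constant matrix to the polynomial $\Phi$ therefore makes its rank $n$ for all $\omega\in\R^N$.
We add one of norm $o(c_l)$.

Let $\mu_l$ be $c_l^{-1}$ times the law of $(\omega,z(\omega),\Phi(\omega))$ restricted to $\bigcup_j\Omega_j$.
Then $\mu_l\to\mu$ weakly.
The remaining preferences contribute $o(c_l)$ to both expectations in \eqref{eq:drift}.
Thus $c_l^{-1}(\Xi,\bar F)\to(\Xi_\mu,F_\mu)$ uniformly on $Q$, and the factor $c_l$ cancels in the drift.
\end{proof}

Let $X$ be a random vector with a smooth, compactly supported density, and put $\xi^\sigma_\omega(x)=\E\,\xi_\omega(x+\sigma X)$ for $\sigma>0$.
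These fields are smooth and grow at most linearly.
Let $\mathcal K\subset C(Q,\R^p)$ be the convex cone generated by the fields
\[
\theta\mapsto\Phi^T\xi^\sigma_\omega(z+\Phi\theta)
\]
over all $\omega,\sigma,z,\Phi$.
Every element of $\mathcal K$ equals $\Xi_\mu$ for a design in which the offset has a density conditionally on $(\omega,\Phi)$.
Such a design is regular everywhere.

\begin{lemma}\label{lem:line}
Under the hypotheses of Theorem~\ref{thm:universal}, there are $\omega,\sigma,z,u$ such that the derivative of $h(t)=u^T\xi^\sigma_\omega(z+tu)$ takes both signs.
\end{lemma}

\begin{proof}
In the Gaussian model, take points $z,z+u\notin Z$ that violate monotonicity.
Then $h(1)>h(0)$ for small $\sigma$.
Since $\xi$ points inward, $h(t)<0<h(-t)$ for large $t$.

In the softmax model, some $\xi_\omega$ is not zero almost everywhere, so we can arrange $h(0)\ne0$.
We have $|u^T\xi_\omega(x)|\le L'(u^TF(x)u)^{1/2}$ for a constant $L'$.
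Here $u^TF(x)u$ is an average over states of the variance of $u(s,\cdot)$ under $\pi_x(\cdot|s)$.
As $t\to\pm\infty$, the policy $\pi_{x+tu}(\cdot|s)$ concentrates on the maximizers or the minimizers of $u(s,\cdot)$, so these variances tend to zero.
By bounded convergence, $h(t)\to0$ at both ends.
\end{proof}

\begin{lemma}\label{lem:dense}
Every field $V$ allowed in Theorem~\ref{thm:universal} lies in the closure of $\mathcal K$.
\end{lemma}

\begin{proof}
Let $\tau$ be a finite $\R^p$-valued measure on $Q$ with $\int Y\cdot d\tau\le0$ for all $Y\in\mathcal K$.
By the Hahn--Banach and Riesz theorems, it suffices to show that $\int V\cdot d\tau=0$.
For $e,f\in\R^p$ and $k\ge0$, write
\[
m_k(e,f)=\int(e^T\theta)^k\,f\cdot d\tau(\theta).
\]
Recall that the powers $(e^T\theta)^k$ span all polynomials.

\textbf{Step 1: $\tau$ annihilates gradients.}
Take $h,z,u$ from Lemma~\ref{lem:line}.
The generator with feature matrix $a\,ue^T$ and offset $z+tu$ gives
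\[
a\int h(t+a\,e^T\theta)\,e\cdot d\tau\le0\qquad\text{for all }a,t\in\R .
\]
Suppose that $m_k(e,e)\ne0$ for some $k$, and take the least such $k$.
As $a\to0$, the left side is
\[
a^{k+1}h^{(k)}(t)\,m_k(e,e)/k!+o(a^{k+1}).
\]
Hence $h^{(k)}$ does not change sign, and it vanishes identically if $k$ is even.
For $k\le2$ this contradicts Lemma~\ref{lem:line}.

For $k\ge3$, take a smooth, compactly supported $\chi\ge0$ equal to one near zero.
Integration by parts and linear growth give
\[
\int h^{(k)}(t)\chi(t/R)\,dt=O(R^{2-k})\to0\qquad(R\to\infty).
\]
Since $h^{(k)}$ has one sign, it is zero.
Thus $h$ is a polynomial of at most linear growth, which again contradicts Lemma~\ref{lem:line}.

We conclude that $m_k(e,e)=0$ for all $k$ and $e$.
So $\tau$ annihilates the gradients of polynomials and, by approximation, the gradients of all $C^1$ functions on $\R^p$.

\textbf{Step 2: a first variation.}
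Now let $\omega,\sigma$ and $z,u,u'\in\R^n$ be arbitrary.
Write $\tilde\xi=\xi_\omega^\sigma$ and define its curl by
\[
\kappa_{u,u'}=u'^T\partial_u\tilde\xi-u^T\partial_{u'}\tilde\xi .
\]
Let $Y_\varepsilon\in\mathcal K$ be the generator with offset $z$ and feature matrix $a\,ue^T+\varepsilon u'f^T$.
The field $Y_0$ is a gradient.
The function $\varepsilon\mapsto\int Y_\varepsilon\cdot d\tau$ is therefore nonpositive and vanishes at zero, so its derivative at zero vanishes.

Let $q(t)$ be a primitive of $u^T\partial_{u'}\tilde\xi(z+tu)$, and put $\psi(t)=u'^T\tilde\xi(z+tu)-q(t)$.
Direct differentiation gives
\[
\partial_\varepsilon Y_\varepsilon\big|_{\varepsilon=0}=\nabla_\theta\big[(f^T\theta)\,q(a\,e^T\theta)\big]+\psi(a\,e^T\theta)\,f,
\qquad\psi'(t)=\kappa_{u,u'}(z+tu).
\]
By Step 1, $\int\psi(a\,e^T\theta)\,f\cdot d\tau=0$ for all $a$.
Differentiating $k\ge1$ times at $a=0$ yields
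\begin{equation}\label{eq:moment}
\partial_u^{k-1}\kappa_{u,u'}(z)\;m_k(e,f)=0 .
\end{equation}

\textbf{Step 3: $\tau$ annihilates linear fields.}
A locally bounded field on $\R^n$ with zero distributional curl is the gradient of a locally Lipschitz function.
Since $\xi$ is not conservative, we can fix $\omega,\sigma,z_0,u_1,u_2$ with $\kappa_{u_1,u_2}(z_0)\ne0$.
Equation \eqref{eq:moment} with $k=1$ gives $m_1\equiv0$.
Together with Step 1, this proves the lemma for sums of gradients and linear fields.

\textbf{Step 4: if $\xi$ is bounded, then $\tau=0$.}
Otherwise $m_k(e,f)\ne0$ for some $e,f$ and some $k\ge2$.
For $y\in\R^2$, let $\kappa(y)=\kappa_{u_1,u_2}(z_0+y_1u_1+y_2u_2)$.
If $u,u'$ is another basis of this plane, then $\kappa_{u,u'}$ is a nonzero constant multiple of $\kappa_{u_1,u_2}$.
By \eqref{eq:moment}, every directional derivative of $\kappa$ of order $k-1$ vanishes.
Hence $\kappa$ is a nonzero polynomial.

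On the other hand, $\kappa$ is a difference of first derivatives, within the plane, of bounded functions.
Integration by parts gives $\int\kappa(Ry)\chi(y)\,dy=O(1/R)$ for every test function $\chi$.
Choosing $\chi$ not orthogonal to the top homogeneous part of $\kappa$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Lemma~\ref{lem:dense}, there is a regular design $\mu_0$ with $\|\Xi_{\mu_0}-V\|\le\delta/4$ on $Q$.
It remains to control the preconditioner.

Take $h,\omega,\sigma,z,u$ from Lemma~\ref{lem:line}, and choose $t_0$ with $h'(t_0)=0$.
For $a>0$, let $\mu_a$ give mass $1/(2a^2)$ to each of the feature matrices $\pm a\,ue_j^T$, $j=1,\dots,p$, with preference $\omega$ and offset $z+t_0u+\sigma X$.
As $a\to0$, uniformly on $Q$,
\[
\Xi_{\mu_a}(\theta)=\sum_j\frac{h(t_0+a\theta_j)-h(t_0-a\theta_j)}{2a}\,e_j\to0,\qquad F_{\mu_a}(\theta)\to c_0I,
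\]
where $c_0=\E[u^TF(z+t_0u+\sigma X)u]>0$.

Let $\mu=\mu_0+K\mu_a$ and $c=1/(Kc_0)$.
For fixed $K$, as $a\to0$,
\[
c^{-1}F_\mu^{-1}\Xi_\mu\to(I+cF_{\mu_0})^{-1}\Xi_{\mu_0}.
\]
Choosing first $K$ large and then $a$ small, we obtain $F_\mu\succ0$ and
\begin{equation}\label{eq:design}
\|c^{-1}F_\mu^{-1}\Xi_\mu-V\|\le\delta/2\quad\text{on }Q .
\end{equation}
Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\textbf{The ``only if'' statements.}
Here $v$ is continuous.
Suppose a class cycles on $\T$.
Then $v\ne0$ on $\T$, since otherwise a constant sequence would be an $\eta$-run.

If $\xi$ is conservative, then $\Xi=\nabla\Psi$ for a $C^1$ function $\Psi$.
At a maximizer of $\Psi$ over $\T$ we have $\nabla\Psi^Tv=v^T\bar Fv>0$.
A small step from that point leaves $\T$, a contradiction.

In the two remaining cases $\bar F$ is constant.
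We claim that there is $\theta^\circ\notin\T$ with
\begin{equation}\label{eq:minty}
(\theta-\theta^\circ)^T\Xi(\theta)\le0\qquad\text{for all }\theta\in\T .
\end{equation}
If $\xi$ points toward $x^*=x_{\theta^\circ}$, this inequality holds on all of $\R^p$.
Continuity then gives $\Xi(\theta^\circ)=0$, so $\theta^\circ\notin\T$.

If $\xi$ is monotone, so is $\Xi$.
Take a closed ball that contains $\T$ in its interior.
For a continuous field on a compact convex set, there is a point $\theta^\circ$ of the set with $(\theta-\theta^\circ)^T\Xi(\theta^\circ)\le0$ for all $\theta$ in the set \citep{hartman66}.
Applying this to the ball and using monotonicity gives \eqref{eq:minty}.
The point $\theta^\circ$ is a boundary point of the ball or a zero of $\Xi$, so $\theta^\circ\notin\T$.

Now start at a point $\theta\in\T$ nearest to $\theta^\circ$ in the norm $\|\cdot\|_{\bar F}$.
Let the error $\zeta$ be a small positive multiple of $\theta^\circ-\theta$.
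By \eqref{eq:minty}, a sufficiently small step strictly reduces the distance to $\theta^\circ$.
It therefore leaves $\T$, a contradiction.

\textbf{The ``if'' statements in (a) and (b).}
Let $r^2=\theta_1^2+\theta_2^2$, let $\varphi$ be the polar angle of $(\theta_1,\theta_2)$, and set
\[
V(\theta)=\big((1-r^2)\theta_1-\theta_2,\ (1-r^2)\theta_2+\theta_1,\ -\theta_3,\dots,-\theta_p\big).
\]
This is a gradient plus a linear field.
Let $W=(r-1)^2+\sum_{j\ge3}\theta_j^2$ and $\T=\{W\le\frac14\}$.
On $\T$,
\[
\nabla W^TV\le-\tfrac32W,\qquad\|\nabla W\|\le1,\qquad\nabla\varphi^TV=1,\qquad\|\nabla\varphi\|\le2 .
\]
Apply Theorem~\ref{thm:universal} with $Q=\T$ and $\delta=\frac1{10}$.
Then $\nabla W^Tv\le-c(\frac3{16}-\frac1{10})<0$ on $\{\frac18\le W\le\frac14\}$, and $\nabla\varphi^Tv\ge\frac45c$ on $\T$.

For small $\eta$, Taylor's theorem shows that a step of an $\eta$-run decreases $W$ if $\frac18\le W\le\frac14$, and cannot leave $\T$ if $W<\frac18$.
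It also increases $\varphi$ by an amount between $c\alpha_t/2$ and $2c\alpha_t$.
The run therefore stays in $\T$ and winds around it infinitely often.

For the safety claim in Section~\ref{sec:practice}, add to the design in \eqref{eq:design} a component with feature matrix $(x'-x'')e_1^T$ and offset $\frac12(x'+x'')+\sigma X$.
Take its mass and $\sigma$ small, so that the estimates above persist.
The weak convergence in Lemma~\ref{lem:realize} gives positive probability to features close to these.
In each revolution $\theta_1$ passes within $O(\eta)$ of $\frac12$ and of $-\frac12$, where the corresponding policies are close to $x'$ and $x''$.

\textbf{The ``if'' statement in (c).}
Let $\mu$ satisfy \eqref{eq:design} for the above $V$, $\T$, and $\delta$.
We introduce a coordinate $\theta_0$ that multiplies the offsets, and then hold it near one.
Let $\mu'$ be the image of $\mu$ under
\[
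(\omega,z,\Phi)\mapsto\big(\omega,\ x^*(\omega),\ [\,z-x^*(\omega)\ \ \Phi\,]\big).
\]
Since $z$ has a conditional density, $\mu'$ is regular wherever $\theta_0\ne0$.
Let $\Xi'(\theta_0,\theta)$ denote the last $p$ components of $\Xi_{\mu'}$.
Then $\Xi'(1,\theta)=\Xi_\mu(\theta)$.
The constant matrix $F_{\mu'}$ has lower right block $F_\mu$, and we denote its lower left block by $q$.

Because $\xi$ does not point toward $x^*$, there are $\omega$ and $x\notin Z$ with $(x-x^*(\omega))^T\xi_\omega(x)>0$.
Let $u=x-x^*(\omega)+\sigma X$ with $\sigma$ small, and put
\[
h_1(t)=\E\big[u^T\xi_\omega(x^*(\omega)+tu)\big].
\]
This function is continuous for $t>0$, positive at $t=1$, and negative for large $t$.
Define
\[
t_1=\sup\{t:h_1(t)>0\},\quad t_2=\inf\{t>t_1:h_1(t)<0\},\quad h_2(\theta_0)=t_1h_1(t_1\theta_0)+t_2h_1(t_2\theta_0).
\]
Then $h_1=0$ on $[t_1,t_2]$, so $h_2(1)=0$.
Moreover, there are $\theta_-<1<\theta_+$ arbitrarily close to one with $h_2(\theta_-)>0>h_2(\theta_+)$.
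This is immediate if $t_1=t_2$.
If $t_1<t_2$, it holds because the second term of $h_2$ vanishes just to the left of one and the first vanishes just to the right.

Let $\mu''$ give unit mass to each of the random feature matrices $[\,t_1u\ \ 0\,]$ and $[\,t_2u\ \ 0\,]$, with preference $\omega$ and offset $x^*(\omega)$.
It is regular wherever $\theta_0\ne0$.
We have $\Xi_{\mu''}=h_2(\theta_0)e_0$ and $F_{\mu''}=c_1e_0e_0^T$ for some $c_1>0$.
As $K\to\infty$, block elimination shows that the drift of $\mu'+K\mu''$ converges, uniformly on $[\frac12,2]\times\T$, to
\[
\Big(h_2(\theta_0)/c_1,\ \ F_\mu^{-1}\big(\Xi'(\theta_0,\theta)-q\,h_2(\theta_0)/c_1\big)\Big).
\]
At $\theta_0=1$, the second component is $F_\mu^{-1}\Xi_\mu$.
Choose $\theta_\pm$ so close to one that this component is within $3c\delta/4$ of $cV$ on $\T'=[\theta_-,\theta_+]\times\T$.
The first component points strictly inward near both ends of the interval.

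Take $K$ large and apply Lemma~\ref{lem:realize} on $\T'$ with $z=x^*$.
The resulting class is complete and contains $x^*$ at the zero parameter.
Its drift still points strictly inward near the ends of the interval, and its last $p$ components are within $c\delta$ of $cV$.
The argument for (a) and (b) shows that it cycles on $\T'$.\qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\textbf{Part (a).}
Consider a one-state problem whose actions have discounted reward-and-cost vectors that affinely span $\R^m$.
Under a policy $\pi$, their mean is $J$ and their covariance matrix is $G\succ0$.
Assumption~\ref{ass} holds.
It suffices to show that an aggregator that is conservative on all such problems is a scalarization.

Fix $\omega$, and regard the potential of $\xi_\omega$ as a function $\Psi$ on the open probability simplex.
Wherever no cost equals its threshold, $\Psi$ is $C^1$ and $d\Psi=w_\omega(G,J)^TdJ$.
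The map $\pi\mapsto J$ is linear, so its fibers are convex.
Hence $\Psi$ is constant on each fiber away from the thresholds, and on the remaining fibers by continuity.
Thus $\Psi=U\circ J$ for a locally Lipschitz $U$.
Since $dJ$ is surjective, away from the thresholds we have
\begin{equation}\label{eq:fiber}
w_\omega(G(\pi),J(\pi))=\nabla U(J(\pi)).
\end{equation}

Given such a value $y$ and matrices $G_0,G_1\succ0$, use the $4m$ actions with vectors $y\pm\sqrt m\,G_j^{1/2}e_l$, where $j\in\{0,1\}$ and $l\le m$.
Spread mass $1-t$ uniformly over the first group and mass $t$ over the second.
This policy has mean $y$ and covariance $(1-t)G_0+tG_1$.
By \eqref{eq:fiber} and continuity, $w_\omega(G_0,y)=w_\omega(G_1,y)$.

The weights therefore depend only on $y$.
By \eqref{eq:fiber}, they form the gradient of a locally Lipschitz function on the interior of the convex hull of the action vectors.
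This hull can contain any given ball.
The potentials on nested balls agree up to constants and define $U_\omega$ on $\R^m$.

\textbf{Part (b).}
Choose $\omega$ and $G_0,G_1\succ0$ with $w_\omega(G_0)\ne w_\omega(G_1)$.
Let $s$ be a positive multiple of $w_\omega(G_1)-w_\omega(G_0)$, small enough that $G_j-ss^T\succ0$ for $j=0,1$.
Choose vectors $q_1^j,\dots,q_N^j\in\R^{2N}$ with Gram matrix $G_j-ss^T$, such that the two families span orthogonal subspaces.
For $x=(x_1,x_2,\tilde x)\in\R^{2+2N}$ and $t=x_1+x_2$, let
\[
J_{R_i}(x)=s_ix_1+\big((1-t)q_i^0+tq_i^1\big)^T\tilde x-\tfrac\varepsilon2(x_1^2+x_2^2)-\tfrac K2\|\tilde x\|^2 .
\]
For each $\varepsilon>0$, these quadratics are strongly concave when $K$ is large.
On the plane $\tilde x=0$, their gradients are linearly independent and do not depend on $K$.
Hence $Z$ is a proper algebraic set disjoint from this plane, and Assumption~\ref{ass} holds.

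As $\varepsilon\to0$, the Gram matrix on the plane converges locally uniformly to
\[
G(t)=ss^T+(1-t)^2(G_0-ss^T)+t^2(G_1-ss^T)\succ0 .
\]
The first two components of $\xi_\omega$ converge to $(\psi(t),0)$, where $\psi(t)=s^Tw_\omega(G(t))$ and $\psi(1)>\psi(0)$.
For small $\varepsilon$, the points $(0,0,0)$ and $(1,0,0)$ therefore violate monotonicity.

The circulation of $\xi_\omega$ around the rectangle $[0,\ell]\times[0,1]$ in the plane tends to $\int_0^\ell(\psi(t)-\psi(t+1))\,dt$, which is nonzero for small $\ell$.
A potential of $\xi_\omega$ would be $C^1$ near the plane and would make the circulation zero.
So $\xi$ is not conservative for small $\varepsilon$, and Theorem~\ref{thm:criterion}(b) applies.\qed

\subsection{Proof of Theorem~\ref{thm:conflict}}\label{app:conflict}

Strong concavity gives Assumption~\ref{ass}(ii).
We verify the three conditions of Theorem~\ref{thm:criterion}(c).
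Let $\omega,E,A$ be as in the definition of obliqueness.
Write $x^\circ=x^*(\omega)$ and $g=\sum_i\omega_ig_i$, and let $\Pi$ be the orthogonal projection onto $E^\perp$.
Since $g(x^\circ)=0$, the vectors $g_1(x^\circ),\dots,g_{N-1}(x^\circ)$ form a basis of $E$.

Consider a curve $x(t)=x^\circ+tu+o(t)$ with $\Pi Au\ne0$.
Then $g(x(t))/t\to-Au\notin E$.
Consequently, for small $t>0$,
\begin{equation}\label{eq:span}
x(t)\notin Z,\qquad\xi_\omega(x(t))\ne0,\qquad\text{and}\qquad\operatorname{span}\{g_i(x(t))\}\to E+\R Au\ \text{ as }t\downarrow0 .
\end{equation}

\textbf{The field is not monotone and does not point toward $x^*$.}
Let $\hat\xi$ be a limit point of $\xi_\omega(x(t))/\|\xi_\omega(x(t))\|$ as $t\downarrow0$.
By \eqref{eq:span}, it lies in $E+\R Au$.
The numbers $g_i(x^\circ)^T\hat\xi$ are nonnegative and their $\omega$-weighted sum is zero, so $\hat\xi\perp E$.
Conflict aversion also gives $g(x(t))^T\xi_\omega(x(t))\ge0$, and hence $-(Au)^T\hat\xi\ge0$.
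These facts determine the limit:
\[
\hat\xi=-\Pi Au/\|\Pi Au\| .
\]
By obliqueness, there is $u_0\in E$ with $\Pi Au_0\ne0$.
For $u=u_0-\varepsilon\Pi Au_0$ and small $\varepsilon>0$,
\[
u^T\Pi Au=-\varepsilon\|\Pi Au_0\|^2+O(\varepsilon^2)<0 .
\]
Applying the limit formula to $u$ and to $-u$, we obtain for small $t>0$ that
\[
u^T\xi_\omega(x^\circ+tu)>0>u^T\xi_\omega(x^\circ-tu).
\]
Both points lie outside $Z$, which proves both claims.

\textbf{The field is not conservative.}
Suppose that $\xi_\omega=\nabla U$ almost everywhere, with $U$ locally Lipschitz.
Then $g_i^T\nabla U\ge0$ almost everywhere.
Hence $U$ is nondecreasing along the flow of any fixed nonnegative combination of the $g_i$.
Indeed, the flow maps are diffeomorphisms, so this holds for almost every initial point by Fubini's theorem, and then for every initial point by continuity.

All flow lines of $g$ converge to $x^\circ$, so $x^\circ$ is a global maximizer of $U$.
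Choose $i$ with $\Pi Ag_i(x^\circ)\ne0$, and let $x(t)$ be the flow line of $g_i$ starting at $x^\circ$.
Every point of this line is also a global maximizer of $U$.
But by \eqref{eq:span}, for small $t>0$ the function $U$ is $C^1$ near $x(t)$, with nonzero gradient $\xi_\omega(x(t))$.
This is a contradiction.

Theorem~\ref{thm:criterion}(c) now provides a complete class that contains $x^*$ and cycles.
On this class, distillation of LS is gradient ascent, with the constant preconditioner $\bar F^{-1}$, on
\[
\theta\mapsto\E\Big[\sum\nolimits_i\omega_iJ_{R_i}(x_\theta(\omega))\Big].
\]
This function has a Lipschitz gradient, and it is strongly concave because $\E[\Phi^T\Phi]\succ0$.
It is maximized where $x_\theta=x^*$.
Gradient ascent with a small constant step therefore converges to that point at a linear rate.\qed

\end{document}
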